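\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\act}{\mathrm{act}}

\title{Stochastic $k$-set packing for large $k$: Unique Games hardness of $(\frac12-\eps)k$, and a $(\frac14+\eps)k$-approximation when no coordinate is rare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{stochastic $k$-set packing} every element has a random $0/1$ size vector supported on at most $k$ known rows. The vector is revealed, and charged against the capacities, only when the element is probed. Rounding the natural linear program approximates the best adaptive strategy within a factor of $k+1$. The deterministic problem was recently shown to have approximation threshold $k/4+o(k)$.

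We ask whether uncertainty moves this threshold, and give two answers, both for large fixed $k$. First, assuming the Unique Games Conjecture, the stochastic problem is NP-hard to approximate within $(\frac12-\eps)k$, even with unit profits, unit capacities and independent coordinates. Second, the extra hardness requires small probabilities. If every coordinate of a support is used with probability at least a constant $\delta$, we give a polynomial-time $(\frac14+\eps)k$-approximation. It allows correlated coordinates, arbitrary capacities and a non-negative submodular objective. In particular, it applies to stochastic probing on $k$ inner and outer partition matroids with activation probabilities at least $\delta$. For unrestricted probabilities, a factor of two remains between our lower bound and $k+1$.
\end{abstract}

\section{Introduction}

In the adaptive packing problems of Dean, Goemans and Vondr\'ak~\cite{DGV}, the size of an element becomes known only after we have committed to it. Bansal et al.~\cite{BGLMNR} introduced the column-sparse version, stochastic $k$-set packing. They gave a $2k$-approximation, and a $(k+1)$-approximation when the possible sizes of each element form a chain. Adamczyk~\cite{Ada} proved the ratio $k+1$ without that assumption; see also~\cite{ASW,AW,BSSX}. The same paper~\cite{Ada} brought non-negative submodular objectives into the probing model of Gupta and Nagarajan~\cite{GN}, and obtained the ratio $k+O(\sqrt k)$ for $k$ transversal matroids.

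These results round the natural relaxation, whose integrality gap is $k-o(k)$ already for deterministic sizes (see~\cite{CL}). For deterministic sizes, local search has long done better~\cite{Ber,Cyg,Neu}, and it now does so for submodular objectives under general matroids as well~\cite{FW,ST}. Following the $k/12$ hardness of Lee, Svensson and Thiery~\cite{LST}, two recent preprints~\cite{Settling,AlmostTight} show that the right leading term for deterministic $k$-set packing is $k/4$.

A probe cannot be undone, so an improving exchange is not available to a probing strategy. It is therefore unclear how much of this progress survives uncertainty. We know of no earlier published ratio below $k-o(k)$ for the stochastic problem, and of no lower bound in terms of $k$ beyond the deterministic one. We make progress on both sides. We begin with the definitions.

\subsubsection*{Stochastic $k$-set packing}

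There is a set $E$ of $n$ elements and a set of rows with integer capacities $b_j\ge1$. Element $i$ has a \emph{support} $C_i$ of at most $k$ rows. A probe of $i$ returns an \emph{outcome}, which consists of a size $L_i\subseteq C_i$ and a bit saying whether $i$ is \emph{active}. The distribution of the outcome is arbitrary and given explicitly, and different elements are independent. The probe uses one unit of capacity in each row of $L_i$, and an active element joins the solution $S$. An element may be probed at most once, and only while every row of its support has spare capacity.

The goal is to maximize $\E[f(S)]$. Here $f:2^E\to\mathbb{R}_{\ge0}$ is submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. We write $f_S(i)=f(S\cup\{i\})-f(S)$ and $[a]_+=\max(a,0)$. The expected value of the best adaptive strategy is $\OPT$, and a strategy has ratio $\rho$ if its expected value is at least $\OPT/\rho$.

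The random profits of~\cite{BGLMNR} are a special case. Elements that never use capacity can be probed first. For the others, declare $i$ active when $L_i\neq\emptyset$, and let $f$ be additive, with weight equal to the mean profit of $i$ divided by $\Prob[L_i\ne\emptyset]$.

An outcome is \emph{void} if it is inactive and its size is empty. Let $p_i$ be the probability that $i$ is active, and $r_i$ the probability that its outcome is not void.

\begin{definition}
An instance is \emph{$\delta$-regular}, for $\delta\in(0,1]$, if $\Prob[j\in L_i]\ge\delta r_i$ for every element $i$ and every $j\in C_i$.
\end{definition}

This holds in particular when all the probabilities $\Prob[j\in L_i]$, $j\in C_i$, are at least $\delta$.

\subsubsection*{The probing model}

In stochastic probing~\cite{GN}, the probed elements must be independent in $k^{out}$ outer matroids, and the active probed elements in $k^{in}$ inner matroids. For partition matroids this is stochastic $(k^{in}+k^{out})$-set packing. A probe always uses its outer rows, and it uses its inner rows when the element is active. The instance is $(\min_ip_i)$-regular.

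\subsection{Overview of the results}

\subsubsection{Hardness from rare coordinates}

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture~\cite{Khot}. For every $\eps>0$ and every sufficiently large $k$, it is NP-hard to approximate $\OPT$ in stochastic $k$-set packing within a factor of $(\frac12-\eps)k$. This holds even if all capacities and profits equal $1$, all coordinates are independent, and every coordinate of a support is used with at least inverse polynomial probability. Under the same conjecture, no polynomial-time strategy has ratio $(\frac12-\eps)k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

Thus uncertainty at least doubles the leading constant. The difficulty lies in choosing the \emph{order} of the probes. An element can depend on a row that it almost never uses, and then it should be probed before the elements that do use the row. Unless one can solve Maximum Acyclic Subgraph, half of these dependencies point the wrong way. One copy of that problem creates only a small gap. We nest many copies at widely separated probability scales, and show that each new row in a support increases the gap by almost $\frac12$.

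\subsubsection{Approximation for regular instances}

\begin{theorem}\label{thm:alg}
For every $\eps>0$ there is $k_0=2^{O(1/\eps)}$ such that the following holds for all $k\ge k_0$ and $\delta\in(0,1]$. On $\delta$-regular instances of stochastic $k$-set packing with a non-negative submodular objective, there is a randomized strategy with ratio $(\frac14+\eps)k$. Its running time is $n^{O(k^2/\delta)}$ times a polynomial in the input length.
\end{theorem}

\begin{corollary}
Fix $\eps,\delta>0$ and $k=k^{in}+k^{out}\ge k_0$. Non-negative submodular stochastic probing on $k^{in}$ inner and $k^{out}$ outer partition matroids, with all $p_i\ge\delta$, has a polynomial-time strategy with ratio $(\frac14+\eps)k$.
\end{corollary}

Deterministic instances are $1$-regular, so the hardness results of~\cite{Settling,AlmostTight} match the constant $\frac14$. The deterministic linear case of Theorem~\ref{thm:alg} belongs to those papers; our proofs do not use them. Under the assumptions of Theorem~\ref{thm:hard}, the running time cannot be made polynomial in $1/\delta$.

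We strengthen the linear program with local decision trees, in the spirit of Sherali and Adams~\cite{SA}. The rounding follows a potential of the form that appears in the Caro--Wei bound~\cite{Caro,Wei}, and pays for deletions with the resulting drop in degrees, as in Shearer's argument~\cite{She}. With random sizes, blocking is fractional and asymmetric. The key observation is that at a stationary point of the potential it is nevertheless described by a circulation. We probe inside the local set where this circulation is densest. If that set retains a fraction $s$ of its flow, our relative loss is $s(1-s)\le\frac14$. Simulated probes and on-the-fly pruning are taken from~\cite{Ada}.

\paragraph{What remains open.}
For unrestricted probabilities we do not improve on the upper bound $k+1$. We also do not treat transversal or general matroids.

\section{Hardness via nested ordering problems}\label{sec:hard}

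In this section we prove Theorem~\ref{thm:hard}. Until the last step, a support may contain rows that the element uses with probability $0$.

\subsubsection*{Maximum Acyclic Subgraph}

\begin{theorem}[Guruswami et al.~\cite{GHMRC}]\label{thm:mas}
Assume the Unique Games Conjecture, and let $\gamma>0$. Given a digraph $H$ with arc weights summing to $1$, it is NP-hard to distinguish the following cases.

\emph{YES:} some ordering of the vertices has forward weight at least $1-\gamma$.

\emph{NO:} every ordering has forward weight at most $\frac12+\gamma$.
\end{theorem}

Write the weight of arc $(c,c')$ as $\mu(c)P(c,c')$, where $\mu$ is a distribution and $P$ is a stochastic matrix. Let $\nu=\mu P$. Loops have weight at most $\gamma$ in a YES instance, so we need only consider such digraphs. Changing the weights by $O(\gamma)$ in total merely rescales $\gamma$. We may therefore assume that there are no loops, that $\mu$ is positive, and that all entries of $\mu$ and $P$ are multiples of $1/Q$ for a polynomially bounded integer $Q$.

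\begin{lemma}\label{lem:no}
Let $H$ be a NO instance.
\begin{enumerate}
\item[(a)] Give the vertices disjoint non-empty finite sets of points, and order all points linearly. Draw an arc $(c,c')$ by weight, and then uniform points of $c$ and of $c'$. The point of $c'$ comes first with probability at least $\frac12-\gamma$.
\item[(b)] $\sum_c[\nu(c)-\mu(c)]_+\le2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a uniform point for every vertex independently. This orders the vertices, and the probability in question is the expected backward weight.

(b) Let $A=\{c:\nu(c)>\mu(c)\}$. Put $A$ after its complement, and order each part uniformly at random. The expected forward weight is $\frac12+\frac12(\nu(A)-\mu(A))$.
\end{proof}

Let $1/\eps\ge20$ be an integer, let $D=4/\eps^2$, and assume $\gamma\le\eps/3$. We may also assume that all entries of $P$ are at most $\eps/D^2$. To arrange this, replace each vertex by $D^2/\eps$ copies and spread each arc evenly over the pairs of copies. YES instances clearly remain YES, and NO instances remain NO by Lemma~\ref{lem:no}(a).

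\subsubsection*{One level of the construction}

A \emph{unit instance} has unit capacities, unit profits and independent coordinates, and its elements are partitioned into \emph{units}. The elements of a unit share a private row, which they use with probability $1$. Hence at most one element per unit is probed. For such an instance $J$, let $n_J$ be the number of units, and let $\val(J)=\OPT/n_J$.

\begin{lemma}\label{lem:step}
Fix a rational $\alpha\in(0,1]$ and a positive integer $C$. From $H$ and a unit instance $J$ we can build in polynomial time a unit instance $J'$, whose supports are larger by at most $(1+\eps)\eps/\alpha+D(C+1)+1$, such that:
\begin{enumerate}
\item[(a)] if $H$ is a YES instance, then $\val(J')\ge\val(J)-D\gamma-(1+\eps)^{-C}$;
\item[(b)] if $H$ is a NO instance and $\val(J)\le\alpha$, then $\val(J')\le(1-\frac\eps2+7\eps^2)\alpha$.
\end{enumerate}
\end{lemma}

Set
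\[
a=(1+\eps^2)\alpha,\qquad \lambda=\frac{\eps}{Da},\qquad N=\lceil(1+\eps)\lambda\rceil+C,\qquad M=M_0Q^{D+1},
\]
where $M_0\ge\lambda$ is a sufficiently large integer constant with $aM_0$ an integer.

A \emph{block} is a tuple of vertices $\beta=(c;c_1,\dots,c_D)$ whose weight $\pi_\beta=\mu(c)\prod_hP(c,c_h)$ is positive. It \emph{belongs to} $c$. The weights sum to $1$, and $c_h\ne c$ for all $h$. Block $\beta$ consists of $M\pi_\beta\ge M_0$ copies of $J$, and all copies in all blocks are disjoint. So the blocks of $c$ have $n_c=\mu(c)Mn_J$ units in total.

Every vertex receives $N$ new rows, called its \emph{tickets}. Every element in block $\beta$ is replaced by $N$ variants, one for each ticket of $c$, and all variants stay in the same unit. A variant behaves as before on the old rows. It uses its own ticket with probability $\lambda/n_c$, independently. Its support also contains all tickets of $c_1,\dots,c_D$, which it never uses. Supports grow by at most $DN+1$, which is within the stated bound.

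\subsubsection*{Completeness}

Fix an ordering of forward weight at least $1-\gamma$. Call a block good if $c_1,\dots,c_D$ all come after $c$. The good blocks have weight at least $1-D\gamma$.

Process the vertices in order. At $c$, run an optimal strategy for $J$ in every copy in every good block of $c$, always choosing a variant whose ticket is free. The tickets of later vertices are untouched, so this can be interrupted only if all $N$ tickets of $c$ get used.

With unlimited tickets, the number $X$ of tickets used at $c$ would satisfy
\[
\E[(1+\eps)^X]\le e^{\eps\lambda}\le(1+\eps)^{(1+\eps)\lambda}.
\]
Thus $\Prob[X\ge N]\le(1+\eps)^{-C}$. An interruption costs at most $n_c$ probes, and part (a) follows.

\subsubsection*{Soundness}

Let $H$ be a NO instance and $\val(J)\le\alpha$. Fix any strategy for $J'$. Give block $\beta$ exactly $aM\pi_\beta n_J$ \emph{positions}. The $m$-th probe in the block takes its $m$-th position, if there is one. The next Lemma is a Chernoff bound that allows the copies to be interleaved adaptively; it is proved in Appendix~\ref{app}.

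\begin{lemma}\label{lem:conc}
If $M_0$ is large enough in terms of $\eps$ and $\alpha$, then the expected number of probes that take no position is at most $\eps^2\alpha Mn_J$.
\end{lemma}

Let $y_\beta$ and $y_c$ be the fractions of positions of block $\beta$ and of vertex $c$ that are never taken. Put $\bar y=\E\sum_\beta\pi_\beta y_\beta=\E\sum_c\mu(c)y_c$. Then
\begin{equation}\label{eq:val}
\val(J')\le a(1-\bar y)+\eps^2\alpha
\end{equation}
when the strategy is optimal, so we need a lower bound on $\bar y$.

Order all positions as follows: the taken ones come first, in the order of time, and the others follow arbitrarily. Let $u_\beta(s)$ be the fraction of positions of $\beta$ that come after position $s$. A position \emph{fires} if its probe uses its ticket. A taken position of $c$ fires with probability $\lambda/n_c$ given the past. Over the $an_c$ positions of $c$, these probabilities add up to $a\lambda=\eps/D$. For $\beta=(c;c_1,\dots,c_D)$ define
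\[
T_\beta=\sum_{h=1}^D\ \sum_{\text{fired positions $s$ of }c_h}u_\beta(s).
\]
We estimate its mean in two ways.

\paragraph{Upper bound.}
After a position of $c_h$ fires, no element of $\beta$ can be probed. Hence every term of $T_\beta$ equals $y_\beta$. If $X_\beta$ is the number of terms, then $\E[X_\beta]\le\eps$ and $T_\beta\le y_\beta+[X_\beta-1]_+$.

Suppose $c_1,\dots,c_D$ are distinct. After the first firing, the expected number of further ones is again at most $\eps$, so $\E[X_\beta-1]_+\le\eps^2$. The remaining blocks have weight at most $\binom D2\eps/D^2\le\eps$, and for them we use $\E[T_\beta]\le\eps$. Therefore
\begin{equation}\label{eq:up}
\sum_\beta\pi_\beta\E[T_\beta]\le\bar y+2\eps^2.
\end{equation}

\paragraph{Lower bound.}
When a position $s$ of $c_h$ is taken, $u_\beta(s)$ is the fraction of positions of $\beta$ not yet taken. It is thus determined before the outcome of the probe. Let $\bar u_{\beta,h}$ be the average of $u_\beta(s)$ over all positions $s$ of $c_h$. Those never taken contribute at most $y_{c_h}$ to this average, so
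\begin{equation}\label{eq:low}
\E[T_\beta]\ge\frac\eps D\sum_{h=1}^D\E[\bar u_{\beta,h}-y_{c_h}].
\end{equation}

Now fix a run, and with it the order of the positions. Let $F_{c'}(s)$ be the fraction of positions of $c'$ that precede $s$, and let $\bar F_c=\sum_{c'}P(c,c')F_{c'}$. Then $\bar u_{\beta,h}$ is also the average of $F_{c_h}(s)$ over the positions $s$ of $\beta$.

Draw $c_1,\dots,c_D$ independently from $P(c,\cdot)$, and draw a uniform position of each. These are $D$ independent samples with distribution function $\bar F_c$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}, their empirical distribution function differs from $\bar F_c$ somewhere by more than $t$ with probability at most $2e^{-2Dt^2}$. Integrating over $t$, and applying Jensen's inequality to the choice of the positions, gives
\[
\E_{c_1,\dots,c_D}\ \max_s\Big|\frac1D\sum_hF_{c_h}(s)-\bar F_c(s)\Big|\le\frac2{\sqrt D}=\eps.
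\]
The number of positions of a block is proportional to its weight. Hence
\[
\sum_\beta\frac{\pi_\beta}D\sum_h\bar u_{\beta,h}\ \ge\ \sum_c\mu(c)\,\E_{s\text{ uniform in }c}[\bar F_c(s)]-\eps\ \ge\ \frac12-\gamma-\eps,
\]
where the last step is Lemma~\ref{lem:no}(a). By Lemma~\ref{lem:no}(b),
\[
\sum_\beta\frac{\pi_\beta}D\sum_hy_{c_h}=\sum_c\nu(c)y_c\le\sum_c\mu(c)y_c+2\gamma.
\]
Both bounds hold in every run. Together with \eqref{eq:up}, \eqref{eq:low} and $3\gamma\le\eps$, they give $\bar y+2\eps^2\ge\eps(\frac12-2\eps-\bar y)$. So $\bar y\ge\frac\eps2-5\eps^2$, and \eqref{eq:val} yields part (b). This proves Lemma~\ref{lem:step}.

\subsubsection*{Stacking the levels}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\kappa=\frac\eps2-7\eps^2>0$ and $\alpha_\ell=(1-\kappa)^\ell$. Start with the unit instance $J_0$ consisting of one element and its private row. For $\ell=0,\dots,L-1$, obtain $J_{\ell+1}$ from $J_\ell$ by Lemma~\ref{lem:step}, with $\alpha=\alpha_\ell$, $C=L$ and $\gamma=\eps/(DL)$. The same digraph $H$ is used at every level. For fixed $L$ this takes polynomial time.

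In the NO case $\val(J_L)\le\alpha_L$. In the YES case $\val(J_L)\ge1-\eps-L(1+\eps)^{-L}\ge1-2\eps$ for large $L$. Since $\sum_{\ell<L}1/\alpha_\ell\le1/(\kappa\alpha_L)$, all supports have size at most
\[
k_L=1+\frac{(1+\eps)\eps}{\kappa\,\alpha_L}+L\big(D(L+1)+1\big).
\]
As $1/\alpha_L$ grows exponentially, $k_L\le(2+O(\eps))/\alpha_L$ for large $L$. Given a large $k$, take the largest $L$ with $k_L\le k$. Then $k<k_{L+1}\le(2+O(\eps))/\alpha_L$, so the gap is $(\frac12-O(\eps))k$.

Finally, raise every zero probability inside a support to $\eps/(kn_{J_L})$, keeping the coordinates independent. The optimum does not increase, because a strategy for the old instance can simulate the new uses. In the YES case no new use occurs with probability at least $1-\eps$, so the value stays at least $1-3\eps$. All probabilities are now at least inverse polynomial. Rescaling $\eps$ gives the first claim. The second follows because the value of a polynomial-time strategy can be estimated by simulating it.
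\end{proof}

\section{Rounding local strategies}\label{sec:round}

This section and the next prove Theorem~\ref{thm:alg}. Let $\eps\le1/100$, and set
\[
\ell=\lceil k/\delta\rceil,\qquad T=\lceil60/\eps\rceil,\qquad \eta=\frac{2^{T+2}}{\eps k}.
\]
We choose $k_0=2^{O(1/\eps)}$ so that $k\ge k_0$ implies
\begin{equation}\label{eq:k0}
12\eta\le\eps\qquad\text{and}\qquad\eta^2k+5\eta\le\eps.
\end{equation}

\subsubsection*{Actions and regions}

We may assume $b_j\le n$. Split row $j$ into $b_j$ \emph{slots}. An \emph{action} $e$ consists of an element $i(e)$ and one slot in each row of its support. Performing $e$ means probing $i(e)$ and filling the chosen slots in the rows of $L_{i(e)}$. This is allowed if $i(e)$ is unprobed and all slots of $e$ are empty. The problem is unchanged, and there are at most $n^{k+1}$ actions. We write $p_e$, $r_e$ and $f_S(e)$ for the quantities of $i(e)$.

An \emph{event} $\omega$ is an action $e(\omega)$ together with one of its non-void outcomes, of probability $P(\omega)>0$. It \emph{blocks} the set $B(\omega)$ of actions that have a slot filled by $\omega$. Let $q(e,g)$ be the probability that the outcome of $e$ blocks $g$.

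A \emph{region} is a set $B(\omega)$ or a single action. A \emph{node} of region $R$ is a sequence $\sigma$ of at most $\ell$ events whose actions lie in $R$. We write $\act(\sigma)$ for the set of elements that are active in some event of $\sigma$, and $\tau\succeq\sigma$ if $\sigma$ is a prefix of $\tau$.

\subsubsection*{Linear program}

The variable $x_e$ stands for the probability of performing $e$, and $v_e$ for the value that $e$ contributes. For each region $R$, each node $\sigma$ of length less than $\ell$ and each $e\in R$, there is a variable $y_{\sigma,e}$; we omit $R$ from the notation. It is fixed to $0$ if an event of $\sigma$ blocks $e$. Put $Y_\emptyset=1$ and $Y_{\sigma\omega}=y_{\sigma,e(\omega)}P(\omega)$. The polytope $\mathcal P$ consists of the non-negative points $(x,y,v)$ with
\begin{align}
\sum_{e:\,i(e)=i}x_e\le1,\qquad \sum_ex_eq(e,g)&\le k,\qquad v_g\le x_gp_gf_\emptyset(g) &&\text{for all }i,g,\label{lp1}\\
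\sum_\sigma y_{\sigma,e}&=x_e/2 &&\text{for all }R,\ e\in R,\label{lp2}\\
\sum_{e\in R}r_ey_{\sigma,e}&\le Y_\sigma &&\text{for all }R,\sigma,\label{lp3}\\
\sum_{\tau\succeq\sigma}\ \sum_{e\in R:\,i(e)=i}y_{\tau,e}&\le Y_\sigma &&\text{for all }R,\sigma,i.\label{lp4}
\end{align}

The next Lemma says that $\mathcal P$ is a relaxation. It is the only place where regularity is needed, and its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:lp}
There are an optimal strategy, with random solution $O$, and a point $(x^*,y^*,v^*)\in\mathcal P$ with $\sum_ev^*_e=\OPT$, such that the following holds. For every $S\subseteq E$ there are numbers $\Delta_e\ge0$ with $\sum_e\Delta_e=f(S)+\E[f(O)-f(O\cup S)]$ and
\[
\sum_\sigma y^*_{\sigma,e}\,p_e\,[f_{S'\cup\act(\sigma)}(e)]_+\ \ge\ \frac{v^*_e-\Delta_e}2
\]
for every region $R$, every $e\in R$ and every $S'\subseteq S$.
\end{lemma}

For the rest of this section, fix an arbitrary point $(x,y,v)\in\mathcal P$.

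\subsubsection*{A thinned walk in one region}

To \emph{try} an action $e$ is to draw an outcome for it. If this is the first try of the element $i(e)$, and $f_S(e)\ge0$ for the current solution $S$, we really perform $e$. Otherwise we simulate the outcome. In both cases the outcome has the correct distribution given the past.

Let $R$ be a region and $\theta\in[0,\eta]^R$. The \emph{walk} starts at the empty node and stops at the latest at length $\ell$. At node $\sigma$ it scans $R$ in a fixed order, and tries $e$ with probability
\[
\frac{\theta_ey_{\sigma,e}}{s_eY_\sigma},\qquad\text{where}\quad s_e=1-\sum_{g\text{ before }e}\frac{\theta_gr_gy_{\sigma,g}}{Y_\sigma}.
\]
If a try produces an event $\omega$, the walk moves to $\sigma\omega$ and \emph{marks} this event. If the scan ends without an event, let $s$ be defined like $s_e$, but with the sum over all of $R$. The walk then moves to $\sigma\omega$, without a mark, with probability $(1-\theta_{e(\omega)})Y_{\sigma\omega}/(sY_\sigma)$, and stops with the remaining probability.

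By \eqref{lp3}, we have $s_e,s\ge1-\eta$, and the last probabilities sum to at most $1$. By \eqref{lp4}, $y_{\sigma,e}\le Y_\sigma$. So the walk is well defined. We call its final node its \emph{path}.

\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item[(a)] The walk visits $\sigma$ with probability $Y_\sigma$, whatever $\theta$ is. It tries $e$ at $\sigma$ with probability $\theta_ey_{\sigma,e}$.
\item[(b)] Given the path, its events are marked independently, $\omega$ with probability $\theta_{e(\omega)}$.
\item[(c)] Given the history up to the start of a try of element $i$, the expected number of later tries of $i$ in this walk is at most $2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction along the scan, a walk at $\sigma$ reaches $e$ with probability $s_e$. So it moves to $\sigma\omega$ with a mark with probability $\theta_{e(\omega)}Y_{\sigma\omega}/Y_\sigma$, and without a mark with probability $(1-\theta_{e(\omega)})Y_{\sigma\omega}/Y_\sigma$. This gives (a) and (b).

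By (a) and \eqref{lp4}, from the arrival at any node the expected number of tries of $i$ is at most $\eta$. After a try, the walk either arrives at a new node or continues the scan. Its future depends only on the node and the place in the scan, and each place is reached from the node with probability at least $1-\eta$. So the expectation in (c) is at most $\eta/(1-\eta)\le2\eta$.
\end{proof}

\subsubsection*{The potential}

Let $\mathcal A$ be the set of actions with $v_e>0$, and put $w_e=v_e/x_e$ for them. The state of the algorithm is a vector $z\ge0$ with support $Z\subseteq\mathcal A$. For $e,g\in Z$ define
\[
a(e,g)=q(e,g)+\mathbf 1[e=g]\frac{\eps k}{x_g},\qquad d_g=\sum_{e\in Z}z_ea(e,g),\qquad m_g=\frac{w_gz_g}{d_g},\qquad \nu_g=\frac{m_g}{d_g}.
\]
The potential is $\Phi(z)=\sum_{g\in Z}m_g$. Constraint \eqref{lp1} and the diagonal term give
\begin{equation}\label{eq:basic}
\Phi(x|_{\mathcal A})\ge\frac{\sum_ev_e}{(1+\eps)k},\qquad\qquad \frac{z_g}{d_g}\le\frac{x_g}{\eps k}\quad\text{for every }z\text{ and }g\in Z.
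\end{equation}
We write $\Phi_0=\Phi(x|_{\mathcal A})$.

Define the \emph{flow} $\varphi(e,g)=z_ea(e,g)\nu_g$. The flow into $g$ is exactly $m_g$. Let $o_e$ be the flow out of $e$. We extend $m,\nu,o,\varphi$ additively to sets, and call $z$ \emph{balanced} if $|o_e-m_e|\le\eps m_e$ for all $e\in Z$.

To \emph{delete} $X\subseteq Z$ is to set $z$ to zero on $X$. This lowers each remaining $d_g$ by $d'_g=\sum_{e\in X}z_ea(e,g)$. Since $1/(d_g-d'_g)\ge1/d_g+d'_g/d_g^2$, it raises $m_g$ by at least $\varphi(X,g)$. Hence the potential drops by at most
\begin{equation}\label{eq:delete}
m(X)-\varphi(X,Z\setminus X)=m(X)-o(X)+\varphi(X,X).
\end{equation}
This is always at most $m(X)$. For balanced $z$ it is at most $\varphi(X,X)+\eps m(X)$.

The derivative of $\Phi$ with respect to $\ln z_e$ is $m_e-o_e$. So local improvement of $\Phi$ leads to a balanced state. The details are in Appendix~\ref{app}.

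\begin{lemma}\label{lem:balance}
Any state can be made balanced by polynomially many steps. Each step either rescales one coordinate and increases $\Phi$, or deletes one action and lowers $\Phi$ by at most $\eps\Phi_0/|\mathcal A|$.
\end{lemma}

\subsubsection*{Random selection procedure}

For a non-zero state, let
\begin{equation}\label{eq:rho}
\rho=\max\Big\{\ \max_{R}\ \max_{\emptyset\ne X\subseteq R\cap Z}\frac{\varphi(X,X)}{\nu(X)},\quad\max_{e\in Z}\frac{d_e}4\ \Big\}.
\end{equation}
Let $U$ be a set $X$ or a singleton $\{e\}$ that attains this maximum. It lies in some region. For each region, the inner maximum is a weighted densest subgraph problem, which is solvable in polynomial time~\cite{GGT}.

\medskip
\noindent\textbf{Algorithm 1.} Start with $z=x|_{\mathcal A}$ and $S=\emptyset$, and repeat the following round.
\begin{enumerate}
\item Make $z$ balanced. If $z=0$, stop.
\item Find $\rho$, $U$ and a region $R\supseteq U$. Put $W=\sum_{e\in U}w_ez_e$.
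\item Choose $t\in\{2^j/\rho:0\le j<T\}$ as in Lemma~\ref{lem:round} below.
\item Run the walk in $R$ with $\theta_e=2tz_e/x_e$ for $e\in U$, and $\theta_e=0$ elsewhere.
\item Delete $U$ and all actions blocked by marked events.
\end{enumerate}

By \eqref{eq:basic} and $d_e\le4\rho$, we have $\theta_e\le8t\rho/(\eps k)\le\eta$, as the walk requires. Every action lies in $U$ in at most one round, so there are at most $|\mathcal A|$ rounds.

The strategy is feasible. Slots are filled only by marked events. A tried action is not blocked by a marked event of an earlier round, because it has not been deleted. It is not blocked by an event of the current node, because $y_{\sigma,e}>0$.

We call $tW=\frac12\sum_e\theta_ev_e$ the \emph{credit} of the round.

\subsubsection*{Analysis}

\begin{lemma}\label{lem:U}
We have $\rho\,(m(U)-\varphi(U,U))\le W/4$ and $\rho\,m(U)\le W$.
\end{lemma}

\begin{proof}
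Note that $W=\sum_{e\in U}m_ed_e$. If $U=\{e\}$ and $\rho=d_e/4$, both claims are immediate. Otherwise $\varphi(U,U)=\rho\nu(U)$, and
\[
\rho\,(m(U)-\varphi(U,U))=\sum_{e\in U}m_ed_e\cdot\frac\rho{d_e}\Big(1-\frac\rho{d_e}\Big)\le\frac W4.
\]
Moreover $\rho\nu(U)=\varphi(U,U)\le m(U)$, and $m(U)^2\le\nu(U)W$ by Cauchy--Schwarz. These two inequalities give $\rho\,m(U)\le W$.
\end{proof}

\begin{lemma}\label{lem:round}
For one of the $T$ values of $t$, step 5 lowers $\Phi$ by at most $(\frac14+4\eps)tW$ in expectation.
\end{lemma}

Such a value can be found by enumerating all paths and all sets of marks.

\begin{proof}
Let $B_\omega=(B(\omega)\cap Z)\setminus U$. The deleted set is the union of $U$ and the sets $B_\omega$ of the marked events. The flow into or out of $U$ is at most $(2+\eps)m(U)$. By \eqref{eq:delete}, the drop in $\Phi$ is therefore at most
\begin{equation}\label{eq:three}
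3m(U)+\sum_{\omega\text{ marked}}\big(\varphi(B_\omega,B_\omega)+\eps m(B_\omega)\big)+\Xi,
\end{equation}
where $\Xi$ is the total flow over the pairs $(e,g)$ such that one marked event of the path blocks $e$ and another blocks $g$.

\paragraph{Single events.}
Each $B_\omega$ lies in a region, so $\varphi(B_\omega,B_\omega)\le\rho\nu(B_\omega)$. Also $m_g=d_g\nu_g\le4\rho\nu_g$. Each term of the sum is thus at most $(1+4\eps)\rho\nu(B_\omega)$. By Lemma~\ref{lem:walk} and \eqref{lp2}, an action $e\in U$ is tried $tz_e$ times in expectation. The expectation of the sum is at most
\[
(1+4\eps)\rho t\sum_{e\in U}\ \sum_{g\in Z\setminus U}z_eq(e,g)\nu_g=(1+4\eps)\rho t\,\big(o(U)-\varphi(U,U)\big)\le(1+4\eps)\Big(\frac14+\eps\Big)tW.
\]
The last step uses $o(U)\le(1+\eps)m(U)$ and Lemma~\ref{lem:U}.

\paragraph{Pairs of events.}
Condition on the path. For $g\in Z$, let $h_g$ be the sum of $2z_{e(\omega)}/x_{e(\omega)}$ over the events $\omega$ of the path with $e(\omega)\in U$ and $g\in B(\omega)$. The law of $h_g$ does not depend on $t$, and $\E[h_g]=\sum_{e\in U}z_eq(e,g)$.

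The marks are independent. So a pair $(e,g)$ contributes to $\Xi$ with probability at most
\[
\min(1,t^2h_eh_g)\le\min(1,t^2h_e^2)+\min(1,t^2h_g^2).
\]
Since $m_g+o_g\le3m_g$, we get $\E[\Xi]\le3\sum_gm_g\,\E\min(1,t^2h_g^2)$.

The values of $t$ form a geometric sequence with ratio $2$. Splitting at $t=1/h$ shows that $\sum_t\min(1/t,th^2)\le4h$ for all $h\ge0$. Hence
\[
\sum_t\frac{\E[\Xi]}t\le12\sum_gm_g\E[h_g]\le12\sum_g\varphi(U,g)\,d_g\le48\rho\,o(U)\le54W.
\]

\paragraph{Choice of $t$.}
The first term of \eqref{eq:three} satisfies $\sum_t3m(U)/t\le6\rho\,m(U)\le6W$. Divide the expected drop by $tW$ and average over the $T$ values of $t$. The average is at most $(1+4\eps)(\frac14+\eps)+60/T\le\frac14+4\eps$.
\end{proof}

\begin{lemma}\label{lem:credit}
The expected total credit of Algorithm 1 is at least $(4-72\eps)\sum_ev_e/k$.
\end{lemma}

\begin{proof}
The potential goes from $\Phi_0$ to $0$. Over the whole run, balancing lowers it by at most $\eps\Phi_0$. By Lemma~\ref{lem:round}, the expected credit is at least $(1-\eps)\Phi_0/(\frac14+4\eps)$. Now apply \eqref{eq:basic} and $\frac{1-\eps}{(1+\eps)(1+16\eps)}\ge1-18\eps$.
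\end{proof}

\section{Non-negative submodular objectives via cutting planes}\label{sec:sub}

The credit counts the values $v_e$ claimed by the linear program, and these can exceed the marginal values that we collect. We show that when they do, simulated runs yield an inequality that separates our point from the point of Lemma~\ref{lem:lp}. This follows the round-or-cut method of Carr et al.~\cite{CFLP}. We use two known facts.

\begin{lemma}[Buchbinder et al.~\cite{BFNS}]\label{lem:bfns}
Let $g$ be non-negative and submodular. If a random set $X$ contains each element with probability at most $\eta$, then $\E[g(X)]\ge(1-\eta)g(\emptyset)$.
\end{lemma}

\begin{lemma}[Ellipsoid method~\cite{GLS}]\label{lem:gls}
Suppose a procedure, given a point of an explicit rational polytope, either accepts it or returns a violated inequality whose bit length obeys a fixed polynomial bound. Then polynomial time and polynomially many calls suffice either to find an accepted point, or to conclude that no point of the polytope satisfies all returned inequalities.
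\end{lemma}

\subsubsection*{Three quantities of a run}

Consider a run of Algorithm 1. Each round has its region, its vector $\theta$, and the solution $S'$ at its start. Treating these as constants, define the linear functions
\[
A(v)=\sum_{\text{rounds}}\ \sum_e\frac{\theta_ev_e}2,\qquad G(y)=\sum_{\text{rounds}}\ \sum_{\sigma,e}\theta_e\,y_{\sigma,e}\,p_e\,[f_{S'\cup\act(\sigma)}(e)]_+ .
\]
At the point being rounded, $A(v)$ is the total credit. The \emph{worth} of a try of $e$ is $p_e[f_S(e)]_+$, where $S$ is the solution at that moment. Let $\Gamma$ be the total worth of the first tries of elements.

\begin{lemma}\label{lem:worth}
Let $S$ be the final solution of Algorithm 1 on $(x,y,v)$. Then $\E[\Gamma]=\E[f(S)]$, $\E[G(y)]\le(1+3\eta)\E[\Gamma]$, and $\Prob[i\in S]\le\eta/2$ for every $i$.
\end{lemma}

\begin{proof}
The worth of a first try is the expected increase of $f$ that it causes, and other tries do not change the solution. This proves the equality.

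Each action $e$ lies in $U$ at most once, and is then tried at most $\eta x_e/2$ times in expectation. By \eqref{lp1}, from the start of any round on, an element is tried at most $\eta/2$ times in expectation. This proves the last claim.

Together with Lemma~\ref{lem:walk}(c), it also shows that a first try is followed by at most $3\eta$ tries of the same element in expectation. By submodularity, none of them is worth more than the first. So all tries together have expected worth at most $(1+3\eta)\E[\Gamma]$. At node $\sigma$ the current solution is contained in $S'\cup\act(\sigma)$. By Lemma~\ref{lem:walk}(a), the same expected worth is therefore at least $\E[G(y)]$.
\end{proof}

\subsubsection*{Accepting or cutting}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $u=\max_ip_if(\{i\})$. Then $u\le\OPT\le nu$, and we may assume $u>0$. For every guess $V=u(1+\eps)^j\le nu$, $j\ge0$, we apply Lemma~\ref{lem:gls} to the polytope $\mathcal P\cap\{V\le\sum_ev_e\le2V\}$, with the following procedure. Put $\zeta=\eps V/k$.

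Given a point $(x,y,v)$, simulate polynomially many independent runs of Algorithm 1, without any real probes. A bar denotes the average over these runs. The quantities $A(v)$, $G(y)$, $\Gamma$ and $\min(f(S),V)$ lie in $[0,nV]$. By Hoeffding's inequality we may assume that each average is within $\zeta$ of its mean, and that each element lies in $S$ in at most an $\eta$ fraction of the runs. With enough runs, this holds in all calls simultaneously with probability at least $1-\eps$.

If $\bar\Gamma\ge(4-79\eps)V/k$, we accept the point. Algorithm 1 then has expected value at least $(4-80\eps)V/k$ on it. Otherwise we return the inequality
\begin{equation}\label{eq:cut}
\bar A(v')-\bar G(y')\le2\zeta
\end{equation}
in the variables $(x',y',v')$.

\paragraph{The current point violates \eqref{eq:cut}.}
We have $\E[\Gamma]\le(4-78\eps)V/k$. Lemma~\ref{lem:worth} and \eqref{eq:k0} give $\bar G(y)\le(4-76\eps)V/k$. Lemma~\ref{lem:credit} gives $\bar A(v)\ge(4-73\eps)V/k$. So the left side of \eqref{eq:cut} is at least $3\zeta$.

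\paragraph{The optimal point satisfies \eqref{eq:cut}.}
Suppose that $V\le\OPT\le(1+\eps)V$, and consider one simulated run, with final solution $S$. Every action has $\theta_e>0$ in at most one round, and $\theta_e\le\eta$. So Lemma~\ref{lem:lp} gives
\[
A(v^*)-G(y^*)\le\frac\eta2\Big(f(S)+\E_O[f(O)-f(O\cup S)]\Big).
\]
We also have $A(v^*)-G(y^*)\le A(v^*)\le\eta V$. Let $X=S$ if $f(S)\le V$, and $X=\emptyset$ otherwise. In both cases
\[
A(v^*)-G(y^*)\le\eta\min(f(S),V)+\frac\eta2\,\E_O[f(O)-f(O\cup X)].
\]
Now average over the simulated runs. The average of $\min(f(S),V)$ is at most $\E[\Gamma]+\zeta\le5V/k$. For each fixed $O$, apply Lemma~\ref{lem:bfns} to $g(X)=f(O\cup X)$, with $X$ taken from a uniformly random run. By \eqref{eq:k0} we obtain
\[
\bar A(v^*)-\bar G(y^*)\le\frac{5\eta V}k+\eta^2V\le\zeta.
\]

\paragraph{Conclusion.}
Both estimates leave a margin of $\zeta$, and all variables are bounded. So the coefficients of \eqref{eq:cut} can be rounded to a fixed polynomial number of bits, as Lemma~\ref{lem:gls} requires.

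For a guess with $V\le\OPT\le(1+\eps)V$, the point $(x^*,y^*,v^*)$ satisfies all returned inequalities. Hence some point is accepted. We take the point accepted for the largest guess, and run Algorithm 1 on it with real probes. If no point is accepted, we probe nothing. The expected value is at least
\[
(1-\eps)\,\frac{4-80\eps}{1+\eps}\cdot\frac{\OPT}k .
\]
The linear program has size $n^{O(k\ell)}=n^{O(k^2/\delta)}$, and every step is polynomial in this size and the input length. Rescaling $\eps$ completes the proof.
\end{proof}

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix a block $\beta$, let $X$ be the number of probes in it, and let $\theta>0$. The state $s$ of a copy of $J$ is the set of its rows that have been used. Let $\Psi(s)\ge1$ be the maximum, over strategies for $J$ started at $s$, of $\E\exp(\theta X'/n_J)$, where $X'$ is the number of further probes.

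If an allowed probe leads from $s$ to the random state $s'$, then $\Psi(s)\ge e^{\theta/n_J}\E[\Psi(s')]$. A probe allowed in $J'$ is allowed in its copy of $J$, has the same distribution on the rows of that copy, and leaves the states of the other copies unchanged. Hence
\[
\exp\Big(\frac{\theta}{n_J}\cdot\#\{\text{probes in $\beta$ so far}\}\Big)\prod_{\text{copies in }\beta}\Psi(\text{state of the copy})
\]
is a supermartingale. At the initial state, $X'/n_J$ lies in $[0,1]$ and has mean at most $\alpha$, so $\Psi\le1+\alpha(e^\theta-1)$ by convexity. Therefore $\E\exp(\theta X/n_J)\le\exp(\alpha M\pi_\beta(e^\theta-1))$.

Take $\theta=\ln(1+\eps^2)$. Markov's inequality gives
\[
\Prob[X>aM\pi_\beta n_J]\le\exp(-\eps^4\alpha M_0/3),
\]
which is at most $\eps^2\alpha$ for large $M_0$. Since $X\le M\pi_\beta n_J$, summing over the blocks proves the Lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
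Take an optimal strategy, and replace each probe of negative marginal value by a simulated one. By submodularity this does not lower the value. So we may assume that the strategy, now randomized, performs $e$ only if $f_{O_e}(e)\ge0$, where $O_e$ is its solution at that moment. Let $I_e$ be the indicator that it performs $e$, and set
\[
x^*_e=\E[I_e],\qquad v^*_e=\E[I_e\,p_e\,f_{O_e}(e)].
\]
Then $\sum_ev^*_e=\OPT$. Each element is probed at most once, each slot is filled at most once, and an action has at most $k$ slots. With submodularity this gives \eqref{lp1}.

Fix a region $R$, and consider only the actions of $R$ that are performed. They produce $\sum_{e\in R}r_ex^*_e$ events in expectation. This is at most $1$ if $R$ is a single action. If $R=B(\omega)$, every action of $R$ has one of the at most $k$ slots filled by $\omega$. For each such slot, regularity gives
\[
\sum_{e\text{ has the slot}}\delta r_ex^*_e\le\Prob[\text{the slot is filled}]\le1.
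\]
So in both cases the expected number of events is at most $k/\delta\le\ell$.

Cut the run into \emph{windows}, opening a new one right after every $\ell$-th event. The expected number of windows is at most $2$. Define
\[
y^*_{\sigma,e}=\tfrac12\,\Prob[\,e\text{ is performed, and the earlier events of its window are exactly }\sigma\,].
\]
This is $0$ if an event of $\sigma$ blocks $e$, and \eqref{lp2} holds. Let $N_\sigma$ be the number of windows whose sequence of events begins with $\sigma$. Then $Y_\sigma=\frac12\E[N_\sigma]$ for $\sigma\ne\emptyset$, and $Y_\emptyset=1\ge\frac12\E[N_\emptyset]$. Constraint \eqref{lp3} follows from $\sum_\omega N_{\sigma\omega}\le N_\sigma$. Constraint \eqref{lp4} follows because a window contains at most one probe of $i$.

Finally, fix $S$ and put $\Delta_e=\E[I_e\,p_e\,(f_{O_e}(e)-f_{S\cup O_e}(e))]$. The difference inside is non-negative. If $i(e)\notin S$, this is submodularity; otherwise it holds because $f_{O_e}(e)\ge0$. Telescoping along the run gives $\sum_e\Delta_e=\E[f(O)]-\E[f(O\cup S)-f(S)]$.

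If $e$ is performed after the events $\sigma$ of its window, then $S'\cup\act(\sigma)\subseteq S\cup O_e$. Hence $[f_{S'\cup\act(\sigma)}(e)]_+\ge f_{S\cup O_e}(e)$. Multiplying by $I_ep_e/2$ and taking expectations proves the last inequality of the Lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Repeat the first of the following steps that applies to some $e\in Z$.
\begin{enumerate}
\item If $m_e<\eps\Phi_0/|\mathcal A|$, delete $e$.
\item If $o_e<(1-\eps)m_e$, multiply $z_e$ by $1+\eps/8$.
\item If $o_e>(1+\eps)m_e$, divide $z_e$ by $1+\eps/8$.
\end{enumerate}
By \eqref{eq:delete}, a deletion costs at most $m_e$.

Multiplying $z_e$ by $s\ge1$ does not decrease $m_e$, and multiplies $o_e$ by at most $s^2$. Multiplying $z_e$ by $s\le1$ does not increase $m_e$, and multiplies $o_e$ by at least $s^2$. We have $(1-\eps)(1+\eps/8)^2\le1-\eps/2$ and $(1+\eps)/(1+\eps/8)^2\ge1+\eps/2$. So throughout step 2 or 3, the derivative $m_e-o_e$ keeps its sign, and its absolute value is at least $\eps/2$ times the initial value of $m_e$. The step therefore raises $\Phi$ by at least $\eps^2m_e/20\ge\eps^3\Phi_0/(20|\mathcal A|)$.

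By \eqref{eq:basic}, $\Phi$ never exceeds $\sum_ev_e/(\eps k)\le2\Phi_0/\eps$. Hence the procedure stops after $O(|\mathcal A|/\eps^4)$ steps, and the final state is balanced. Over the whole of Algorithm 1, each non-zero $z_e$ is $x_e$ times a power of $1+\eps/8$ with polynomially bounded exponent, so all numbers have polynomial length.
\end{proof}

\end{document}
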